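# Small noise and conditional copulas: the sample sizes needed for rank association measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimators of a conditional copula rely on many observations falling in a ball on which the conditional margins hardly change. We determine how many observations an arbitrary estimator needs. The margins are Lipschitz in the covariate with constant $1/\sigma$, where $\sigma\to0$, and the copula has a fixed modulus of continuity. Let $1/N$ be the largest probability of a ball of radius $\sigma$. Up to factors $N^{o(1)}$, uniformly consistent estimation takes $N^{1/2}$ observations for Kendall's tau, $N^{2/3}$ for Spearman's rho, $N^{3/4}$ for the Bergsma–Dassios coefficient, $N^{4/5}$ for Hoeffding's $D$, and $N$ for Blomqvist's beta or the copula itself. We find the exponent for every nonconstant mean of a rank U-statistic and every nonzero integral of the copula against a finite signed measure. The lower bounds hold already in location models with a constant copula and heavy-tailed errors. Our small ball conditions cover bounded covariates with a bounded density and Gaussian curves with geometrically decaying eigenvalues, but not Brownian motion.

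**AMS subject classifications:** Primary 62G05, 62H20; secondary 62C20.

**Keywords and phrases:** Conditional copula, functional covariates, minimax lower bound, rank pattern, small ball probability.

## 1. Introduction

Let $(\mathcal X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathcal X,Y)$, where $Y$ is bivariate and $\mathcal X$ takes values in a separable metric space $\mathcal E$. Given $\mathcal X=x$, the response has continuous margins $F_{1x},F_{2x}$ and copula $C_x$. The object of interest is $C_\chi$ at a fixed point $\chi$, or an association measure $T(C_\chi)$.

Gijbels, Omelka and Veraverbeke (2012) [8] proved weak convergence of two kernel estimators of $C_\chi$ for multivariate and functional covariates. They obtained estimators of Kendall's tau and Spearman's rho from the same weights. Their theory requires $n\varphi_\chi(h)\to\infty$, where $\varphi_\chi(h)$ is the probability of the smoothing window.

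This requirement is severe when the covariate predicts the responses well, as spectra do for the composition of meat in the application of [8]. Consider
$$Y=\mu(\mathcal X)+\sigma\varepsilon, \tag{1}$$
with $\mu$ Lipschitz. The copula does not depend on $\sigma$, but the margins can change appreciably over a distance $\sigma$. A window on which they are stable therefore needs $n\gg N$, where $1/N$ is the largest probability of a ball of radius $\sigma$.

In this paper we show how far the sample size can be reduced. As $\sigma\to0$, and under the conditions of Section 2, the threshold for uniform consistency is $n=N^{\kappa^*+o(1)}$, with the following exponents.

| Target | $\kappa^*$ |
|---|---|
| Kendall's tau | $1/2$ |
| Spearman's rho | $2/3$ |
| Bergsma–Dassios $\tau^*$ | $3/4$ |
| Hoeffding's $D$ | $4/5$ |
| Blomqvist's beta, Gini's gamma, Spearman's footrule, the copula | $1$ |

Later work on conditional copulas includes root-$n$ results for a constant copula (Gijbels et al. (2015) [9], Portier and Segers (2018) [18]) and finite-sample bounds for kernel estimators of Kendall's tau (Derumigny and Fermanian (2019) [6]). These concern samples large enough for the margins to be estimated. Mas (2012) [16] gave lower bounds for regression on a functional covariate. We know of no earlier determination of the thresholds above.

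The closest analogue is due to Acharya et al. (2017) [1]. On $N$ symbols, the Rényi entropy of integer order $k\ge2$ needs about $N^{1-1/k}$ observations, while noninteger orders above one need $N^{1-o(1)}$. Our upper bounds also use collisions, a device familiar from variance estimation (Shen et al. (2020) [19]) and conditional independence testing (Canonne et al. (2018) [4]).

The main work lies in the lower bounds. They must hold for estimators that use the values of the responses as well as their ranks, and for margins that vary continuously over a possibly connected space. We use densities with spectral gaps, which are known not to be determined by their low-order autocorrelations; see Jaming and Kolountzakis (2003) [13] and, for multireference alignment, Bandeira et al. (2020) [2]. The key new step is Proposition 3: such densities separate the values of *every* rank coefficient that is not determined by short rank patterns.

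Section 2 gives the assumptions. Association measures are treated in Section 3 and the copula in Section 4. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Multivariate and functional covariates

### 2.1. Notations and regularity conditions

The law of $\mathcal X$ is fixed, and $\chi$ belongs to its support. Put
$$\varphi_x(h)=P\{\operatorname{dist}(\mathcal X,x)\le h\},\qquad N(h)=\frac1{\sup_x\varphi_x(h)},\qquad \ell(h)=\log N(h).$$
We assume the following as $h\to0$.

- **(S1)** $\ell(h)\to\infty$, and $\ell(h\,\ell(h)^a)/\ell(h)\to1$ for every real $a$.
- **(S2)** There are at most $N(h)^{1+o(1)}$ balls of radius $h$ whose union has probability at least $1-1/N(h)$.

Both conditions hold if $\mathcal X\in\mathbb R^d$ has bounded support and a bounded density. In that case $N(h)\asymp h^{-d}$. They also hold for the functional covariate
$$\mathcal X=\sum_{j\ge1}e^{-cj}Z_je_j\in L_2([0,1]), \tag{2}$$
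where $c>0$, the $Z_j$ are independent standard normal, and the $e_j$ are orthonormal. Here $\ell(h)\sim\log^2(1/h)/(2c)$; see Appendix C.

Fix a nondecreasing function $w\ge0$ with $w(0+)=0$. The choice $w\equiv0$ is allowed. The model $\mathcal M_\sigma$ consists of all conditional laws with continuous margins such that, for all $x,x'$ and $j=1,2$,
$$\|F_{jx}-F_{jx'}\|_\infty\le\frac{\operatorname{dist}(x,x')}{\sigma},\qquad \|C_x-C_\chi\|_\infty\le w(\operatorname{dist}(x,\chi)). \tag{3}$$
The first inequality is a Lipschitz condition of the kind used in Section 3.2 of [8], imposed here on the margins and at all pairs of points. Hölder conditions of order $\gamma\le1$ are covered by using the metric $\operatorname{dist}^\gamma$.

The location submodel $\mathcal L_\sigma\subset\mathcal M_\sigma$ is given by (1). Both coordinates of $\mu$ are 1-Lipschitz, and $\varepsilon$ is independent of $\mathcal X$, with a density whose marginal densities are at most one.

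### 2.2. Minimax risks and exponents

Write $N=N(\sigma)$ and $\ell=\ell(\sigma)$. All limits are taken as $\sigma\to0$ with
$$n=N^{\kappa+o(1)},\qquad \kappa>0\text{ fixed}.$$
For a functional $T$ and a model $\mathcal M$, let
$$R(T,\mathcal M)=\inf_{\hat T}\sup_{\mathcal M}E|\hat T-T(C_\chi)|.$$
Estimators may depend on $\sigma$ and on the law of $\mathcal X$. We say that $T$ has **exponent** $\kappa^*$ if
$$R(T,\mathcal M_\sigma)\to0\ \text{ for }\kappa>\kappa^*,\qquad \liminf R(T,\mathcal L_\sigma)>0\ \text{ for }\kappa<\kappa^*.$$
Thus the upper bound refers to the larger model and the lower bound to the smaller one.

## 3. Conditional association measures

### 3.1. Results for rank coefficients

The *pattern* of $k$ points in the plane is the pair of their coordinatewise rank vectors. Let $\Pi_k(C)$ be the vector of pattern probabilities for $k$ independent draws from $C$. For $j\le k$, $\Pi_j$ is a linear function of $\Pi_k$.

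A *rank kernel* is a function $m$ on $(\mathbb R^2)^K$, for some $K$, that depends only on the pattern of its arguments. Ties form a null set and are ignored. A *rank coefficient* is a functional
$$T(C)=\int m\,dC^{\otimes K}.$$
Its **order** is the least $k$ for which $T$ is a function of $\Pi_k$.

**Theorem 1.** *Assume (S1) and (S2). A nonconstant rank coefficient of order $k$ has exponent $1-1/k$. The only such coefficients with exponent below $2/3$ are polynomials in Kendall's tau.*

The estimator behind the upper bound is simple. Let $b=b(\sigma)\to0$ so slowly that $\varphi_\chi(b)\ge1/\ell$. Call a set of $k$ observations *admissible* if their covariates lie within $b$ of $\chi$ and within $2\sigma/\ell$ of one another. Using the covariates only, choose a maximal family of disjoint admissible sets. Let $\hat\Pi_k$ be the empirical distribution of their response patterns, or any fixed distribution if the family is empty. Finally, evaluate $T$ at a copula whose pattern vector is nearest to $\hat\Pi_k$.

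### 3.2. Results for linear functionals

For a nonzero finite signed measure $\nu$ on $(0,1)^2$, put $T_\nu(C)=\int C\,d\nu$.

**Theorem 2.** *Assume (S1) and (S2). If $\nu$ has a polynomial density of total degree $q$, then $T_\nu$ is a rank coefficient of order $q+3$ and has exponent $(q+2)/(q+3)$. In every other case $T_\nu$ has exponent $1$.*

**Corollary 1.** *Under (S1) and (S2), the association measures in the table of Section 1 have the exponents listed there.*

## 4. The conditional copula

Define $R_\infty(\mathcal M)$ in the same way as $R(T,\mathcal M)$, with loss $\|\hat C-C_\chi\|_\infty$.

**Theorem 3.** *Assume (S1) and (S2). If $\kappa\ge1$, then $R_\infty(\mathcal M_\sigma)\to0$. If $0<\kappa<1$, then*
$$\frac{1-\kappa}{220}\le\liminf R_\infty(\mathcal L_\sigma)\le\limsup R_\infty(\mathcal M_\sigma)\le10(1-\kappa).$$

**Remark 1.** The margin $F_{1\chi}$ cannot be estimated uniformly consistently when $n=o(N)$. Indeed, $\mu_1(x)=0$ and $\mu_1(x)=(\sigma-\operatorname{dist}(x,\chi))_+$ produce the same data with probability at least $1-n/N$. So for $n\sim N/\log N$, the whole conditional copula can be estimated although its margins cannot, and although $n\varphi_\chi(\sigma)\to0$.

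**Remark 2.** In terms of the noise level, the threshold is $\sigma=n^{-1/(\kappa^*d)+o(1)}$ for the multivariate covariates of Section 2.1. For the covariate (2) it is $\log(1/\sigma)\sim(2c\log n/\kappa^*)^{1/2}$.

## 5. Further discussion

In [8] it is recommended to adjust the margins first, through regression residuals or estimated probability transforms. Our lower bounds hold in $\mathcal L_\sigma$, so no adjustment improves the exponents, even when the location model is known to be correct.

The results have the following limits.

- They identify exponents only. Theorem 1 says nothing about the critical value $\kappa=1-1/k$.
- Condition (S1) excludes small ball probabilities of the type $\exp(-h^{-a})$, and hence Brownian motion.
- The errors in the lower bounds have heavy tails. We do not determine the exponents for location models with exponential moments, or under higher-order smoothness of $\mu$.
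- Theorems 1 and 2 do not cover every continuous functional. The Schweizer–Wolff measure, for example, is not treated.

## Appendix A: Upper bounds

**Proposition 1.** *If $k\ge2$ and $\kappa>1-1/k$, then $\sup_{\mathcal M_\sigma}E|\hat\Pi_k-\Pi_k(C_\chi)|_\infty\to0$.*

*Step 1 – The number of admissible sets.* Apply (S2) at radius $\sigma/\ell$. Intersect the resulting balls with the ball of radius $b$ about $\chi$, and make them disjoint. By (S1), this gives $M\le N^{1+o(1)}$ cells of diameter at most $2\sigma/\ell$ and total probability at least $1/(2\ell)$.

Consider a sample of Poisson size with mean $n/2$. It can be taken to be part of our sample with probability tending to one. The cell counts are independent Poisson variables with total mean $\Lambda\ge n/(4\ell)$.

Put $\lambda=\min\{1,\Lambda/(2M)\}$. Splitting the counts gives at least $\Lambda/\lambda-M\ge\Lambda/(2\lambda)$ independent Poisson variables of mean $\lambda$. Each is at least $k$ with probability at least $\lambda^k/(e\,k!)$. The largest number of disjoint admissible sets therefore dominates a binomial variable with mean at least
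$$\frac{\Lambda\lambda^{k-1}}{2e\,k!}\ge N^{\kappa+(k-1)\min(\kappa-1,0)+o(1)}\to\infty .$$
A maximal family has at least $1/k$ times as many members as a largest one. Its size thus tends to infinity in probability.

*Step 2 – Bias.* Condition on the covariates and put $U_{ji}=F_{j\mathcal X_i}(Y_{ji})$. Within an admissible set, (3) shows that $U_{ji}<U_{ji'}-2/\ell$ implies $Y_{ji}<Y_{ji'}$. Hence the patterns of the $Y$'s and the $U$'s differ with probability at most $4k^2/\ell$.

Given $k-1$ points, the positions of the remaining point that produce a specified pattern form a rectangle, possibly empty. Replacing the copulas $C_{\mathcal X_i}$ by $C_\chi$ one at a time therefore changes a pattern probability by at most $4k\,w(b)$.

The chosen sets are conditionally independent, so Chebyshev's inequality completes the proof. ∎

### A.1. Upper bound in Theorem 1

The rectangle argument also shows that every $\Pi_k$ is continuous on the compact space of copulas. A rank coefficient of order $k$ is continuous, so it is a uniformly continuous function of $\Pi_k$. Proposition 1 gives the claim. ∎

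### A.2. Upper bound in Theorem 3

For independent draws $(U_i,V_i)$ from $C$,
$$\int u^av^{a'}\,dC=P\{U_2,\dots,U_{a+1}<U_1;\ V_{a+2},\dots,V_{a+a'+1}<V_1\}. \tag{A1}$$
This moment is thus linear in $\Pi_{a+a'+1}(C)$. We pass from moments to the copula by classical polynomial approximation.

The Fejér–Korovkin kernel of degree $r$ is an even probability density on $[-\pi,\pi]$. It is a trigonometric polynomial of degree $r$, and under it $E\cos t=\cos(\pi/(r+2))$. Since $|t|\le\pi|\sin(t/2)|$, it satisfies $E|t|\le\pi^2/(2(r+2))$.

Convolve this kernel with the indicator of the arc $\{\theta:(1-\cos\theta)/2\le u\}$. The $L_1$ error on $[0,\pi]$ is at most $E|t|$. Substituting $v=(1-\cos\theta)/2$ gives a polynomial $P_u:[0,1]\to[0,1]$ of degree at most $r$ with
$$\int_0^1|P_u(v)-\mathbb I\{v\le u\}|\,dv\le\frac{\pi^2}{4(r+2)}.$$
Take $r=\lfloor(k-1)/2\rfloor$. Because $C$ has uniform margins,
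$$\Big|\int P_{u_1}\otimes P_{u_2}\,dC-C(u_1,u_2)\Big|\le\frac{\pi^2}{k+2}.$$
By (A1), the integral is linear in $\Pi_k(C)$, with coefficients bounded uniformly in $(u_1,u_2)$. Proposition 1 yields $\limsup R_\infty(\mathcal M_\sigma)\le\pi^2/(k+2)$ whenever $\kappa>1-1/k$.

For $\kappa\ge1$, let $k\to\infty$. For $1/2<\kappa<1$, take $k=\lceil1/(1-\kappa)\rceil-1$. For $\kappa\le1/2$ the stated bound is trivial. ∎

## Appendix B: Lower bounds

Write $\hat f(t)=\int e^{i\langle t,y\rangle}f(y)\,dy$, and call the support of $\hat f$ the *spectrum* of $f$. Two probability densities $f_0,f_1$ on $\mathbb R^2$ with bounded marginal densities are **$k$-twins** if, for some $\delta>0$,
$$\prod_{i=1}^k\hat f_0(t_i)=\prod_{i=1}^k\hat f_1(t_i)\qquad\text{whenever }|t_1+\dots+t_k|_\infty\le\delta. \tag{B1}$$
Setting some $t_i=0$ gives the same identity for fewer than $k$ factors. We say that twins *separate* $T$ if $T$ takes different values at their copulas.

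Let $p$ be the density on $\mathbb R$ with $\hat p(t)=(1-|t|)_+e^{-|t|}$, and let $F_*$ be its distribution function. It is the convolution of the Fejér and Cauchy densities. Hence it is even, has spectrum $[-1,1]$, and satisfies
$$p(y)\ge\frac{c_0}{1+y^2},\qquad |p'|\le p,\qquad |p^{(j)}|\le c_jp,\qquad p(0)=\frac1{\pi e}, \tag{B2}$$
with positive constants $c_j$. The three inequalities are inherited from the Cauchy density.

### B.1. Twins cannot be distinguished

**Proposition 2.** *Let $C^0,C^1$ be the copulas of a pair of $k$-twins, and let $\kappa<k/(k+1)$. Then*
$$\liminf R(T,\mathcal L_\sigma)\ge\tfrac12|T(C^0)-T(C^1)|.$$

A common dilation makes the marginal densities at most one. It preserves the copulas and, with a new $\delta$, also (B1). We construct one prior for $\mu$ and use it with both error densities.

*Step 1 – Random bumps.* We use the exponential shifts of Miller, Peng and Xu (2013) [17]. Let $x_1,\dots,x_M$ be the centres in (S2) at radius $\sigma$, so that $M\le N^2$ eventually. Put $J=\lceil\ell\rceil$. For $j\le J$ and $a\le M$, let $E_{ja}$ be independent exponential variables with mean $\sigma\ell^6$. Define
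$$s_{ja}(x)=E_{ja}-\operatorname{dist}(x,x_a),\qquad \psi_{ja}(x)=\min\Big\{1,\frac{(s_{ja}(x)-\max_{a'\ne a}s_{ja'}(x))_+}{\sigma\ell^5}\Big\}.$$
Each $\psi_{ja}$ is $2/(\sigma\ell^5)$-Lipschitz. For given $j$ and $x$, at most one $\psi_{ja}(x)$ is positive.

For every real $t$ we have $P(E_{ja}\ge t+\sigma\ell^5)\ge e^{-1/\ell}P(E_{ja}>t)$. Condition on the other exponential variables, apply this inequality, and sum over $a$. For fixed $j$ and $x$ this gives
$$P\{\psi_{ja}(x)=1\text{ for some }a\}\ge1-1/\ell. \tag{B3}$$

*Step 2 – A partition of the sample.* Join $i$ and $i'$ when $\operatorname{dist}(\mathcal X_i,\mathcal X_{i'})\le\sigma\ell^8$. Let $\mathcal G$ be the event that:

1. every $\mathcal X_i$ is within $\sigma$ of a centre;
2. every $E_{ja}$ is at most $4\sigma\ell^7$;
3. every component of the graph has at most $k$ vertices;
4. for each component there is a $j$ such that $\max_a\psi_{ja}(\mathcal X_i)=1$ at all its vertices.

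The first two properties fail with probabilities at most $n/N$ and $JMN^{-4}$. If the third fails, the graph contains a tree on $k+1$ vertices. By (S1), this has probability
$$O\big(n^{k+1}N(\sigma\ell^8)^{-k}\big)=N^{(k+1)\kappa-k+o(1)}\to0 .$$
Given covariates satisfying the third property, (B3) shows that the fourth fails with probability at most $n(k/\ell)^J\to0$. Thus $P(\mathcal G)\to1$.

On $\mathcal G$, the inequality $\psi_{ja}(\mathcal X_i)>0$ implies $\operatorname{dist}(\mathcal X_i,x_a)\le\sigma+4\sigma\ell^7\le\sigma\ell^8/2$. So each set $I_{ja}=\{i:\psi_{ja}(\mathcal X_i)>0\}$ lies within one component.

For each component, choose $j$ as in property 4 and *select* the pairs $(j,a)$ for which $I_{ja}$ meets that component. The selected sets $I_{ja}$ partition the sample into blocks of size at most $k$. For each selected pair,
$$\psi_{ja}(\mathcal X_i)=\mathbb I\{i\in I_{ja}\},\qquad i=1,\dots,n. \tag{B4}$$

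*Step 3 – Random heights.* Following Ingham (1934) [12], let $\theta$ be the density proportional to
$$\prod_{r\ge1}\Big(\frac{\sin(\alpha_ry)}{\alpha_ry}\Big)^2,\qquad \alpha_r=\frac{\delta}{4r^2}.$$
Its spectrum lies in $[-\delta,\delta]$. Counting the factors with $\alpha_r|y|\ge e$ shows that $\theta(y)=O(\exp(-c'|y|^{1/2}))$ for some $c'>0$.

Let the $\xi_{ja}$ be independent with density $\theta\otimes\theta$, and set
$$\mu(x)=\sigma\sum_{j,a}\xi_{ja}\psi_{ja}(x).$$
On $\mathcal G$, condition on the covariates, the $E_{ja}$ and the unselected $\xi_{ja}$. By (B4), the blocks are then independent. Up to known shifts, the variables $Y_i/\sigma$ in a block are $(\xi_{ja}+\varepsilon_i)_{i\in I_{ja}}$. Under error density $f$, their characteristic function is
$$\widehat{\theta\otimes\theta}\Big(\sum_it_i\Big)\prod_i\hat f(t_i).$$
By (B1) this is the same for $f_0$ and $f_1$. The two mixture laws of the data are therefore within $P(\mathcal G^c)$ in total variation.

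With probability tending to one, all $|\xi_{ja}|_\infty\le\ell^3$. On that event each coordinate of $\mu$ has Lipschitz constant at most $4J/\ell^2\le1$. Conditioning the prior on this event puts both hypotheses in $\mathcal L_\sigma$ and changes each mixture by $o(1)$. Le Cam's two-point inequality for the mixtures gives the result. ∎

### B.2. Proof of Theorem 1

**Proposition 3.** *Let $k\ge1$. If no $k$-twins separate the rank coefficient $T$, then $T$ is a polynomial in $\Pi_k$.*

Take the kernel $m$ of $T$ to be symmetric in its $K$ arguments. It is bounded, so $\hat m$ is a tempered distribution. Put $\mathcal C=\{c\in\mathbb Z^K:|c|_1\le k\}$.

*Step 1 – The spectrum of the kernel.* We claim that if $t=(t_1,\dots,t_K)\in\operatorname{supp}\hat m$, then
$$\text{for each $i$ there is }c\in\mathcal C\text{ with }c_i\ne0\text{ and }\sum_lc_lt_l=0. \tag{B5}$$

Suppose that (B5) fails at $t$, say for $i=K$. Choose $\delta>0$ such that $|\sum_lc_lt_l|_\infty>(k+1)\delta$ for all $c\in\mathcal C$ with $c_K\ne0$. Let $g_l$ be any complex Schwartz function on $\mathbb R^2$ with spectrum in $t_l+(-\delta,\delta)^2$. With $p_\delta(y)=\delta p(\delta y)$, put
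$$f_z=p_\delta\otimes p_\delta+\sum_{l=1}^K(z_lg_l+\bar z_l\bar g_l),\qquad z\in\mathbb C^K.$$
By (B2), $f_z$ is positive for small $z$. Its integral does not depend on $z_K$, because $|t_K|_\infty>\delta$.

Let $z'$ be $z$ with the sign of $z_K$ reversed, and expand $\prod_{i\le k}\hat f_z(s_i)$. A term changes under $z\mapsto z'$ only if it has an odd number of factors coming from $g_K$ or $\bar g_K$. On the support of such a term, $\sum_is_i$ is within $k\delta$ of $\sum_lc_lt_l$ for some $c\in\mathcal C$ with $c_K$ odd. The term therefore vanishes when $|\sum_is_i|_\infty\le\delta$.

So $f_z$ and $f_{z'}$, divided by their common integral, are $k$-twins. By hypothesis,
$$\int m\,f_z^{\otimes K}=\int m\,f_{z'}^{\otimes K}$$
for all small $z$. Both sides are polynomials in $z$ and $\bar z$. Comparing the coefficients of $z_1\cdots z_K$ gives $\int m\,g_1\otimes\dots\otimes g_K=0$.

Tensor products span a dense set of test functions, so $\hat m$ vanishes near $-t$. Since $m$ is real, it also vanishes near $t$. This proves the claim.

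*Step 2 – A difference equation.* Each tuple $(c^1,\dots,c^K)\in\mathcal C^K$ with $c^i_i\ne0$ for all $i$ defines a subspace
$$V=\Big\{\Big(\sum_ic^i_lv_i\Big)_{l\le K}:v_1,\dots,v_K\in\mathbb R^2\Big\}\subset(\mathbb R^2)^K.$$
List these finitely many subspaces as $V_1,\dots,V_S$. By (B5), $\operatorname{supp}\hat m\subset\bigcup_sV_s^\perp$.

Fix $h_s\in V_s$ and write $\Delta_hg=g(\cdot+h)-g$. A distribution of order at most $r_0$ is annihilated by any smooth multiplier that vanishes on its support together with all derivatives up to order $r_0$ (Hörmander (1990) [11], Theorem 2.3.3, applied locally). The distribution $\hat m$ has finite order. For large $r$, it is therefore annihilated by $\prod_s(e^{-i\langle h_s,t\rangle}-1)^r$. That is,
$$\Delta_{h_1}^r\cdots\Delta_{h_S}^rm=0\quad\text{a.e.}$$

If $g$ is bounded and $\Delta_h^2g=0$ a.e., then $g(\cdot+jh)=g+j\Delta_hg$ a.e. for every $j\in\mathbb N$, which forces $\Delta_hg=0$. Repeated use of this fact reduces all the powers to one:
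$$\Delta_{h_1}\cdots\Delta_{h_S}m=0\quad\text{a.e., for all }h_s\in V_s. \tag{B6}$$

*Step 3 – Averaging.* We solve (B6) by averaging, as in the periodic decomposition of bounded functions (Laczkovich and Révész (1990) [15]).

For one of the subspaces $V$, write $l\sim l'$ if $c^i_l=c^i_{l'}$ for every $i$. The class of $l$ is contained in the support of $c^l$, so it has at most $k$ elements.

Let $h$ be a standard Gaussian vector in $V$. Its components with indices $l\sim l'$ coincide. Components with inequivalent indices almost surely differ in both coordinates. Hence, for any rank kernel $g$ and any $y$ without ties, the limit
$$(A_Vg)(y)=\lim_{\lambda\to\infty}E\,g(y+\lambda h)$$
exists and depends only on the patterns of $y$ within the classes. In particular $A_Vg$ is a rank kernel. Different classes are independent under $C^{\otimes K}$, so $\int A_Vg\,dC^{\otimes K}$ is a polynomial in $\Pi_k(C)$.

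Put $m_0=m$ and $m_s=m_{s-1}-A_{V_s}m_{s-1}$. In (B6), replace $h_1$ by $\lambda h$, average over $h$, and let $\lambda\to\infty$ along the integers. This gives $\Delta_{h_2}\cdots\Delta_{h_S}m_1=0$ a.e. Continuing in the same way, we reach $m_S=0$. Thus
$$m=\sum_{s=1}^SA_{V_s}m_{s-1}$$
almost everywhere. Both sides are rank kernels, so the identity holds for every pattern. Integration against $C^{\otimes K}$ proves the proposition. ∎

Now let $T$ be nonconstant of order $k$, so that $k\ge2$. It is not a function of $\Pi_{k-1}$, and Proposition 3 supplies $(k-1)$-twins that separate it. Proposition 2 gives the lower bound for $\kappa<1-1/k$. The upper bound was proved in Section A.1.

If the exponent is below $2/3$, Proposition 2 shows that no 2-twins separate $T$. Then $T$ is a polynomial in $\Pi_2$, whose entries are $(1\pm\tau)/4$ with $\tau$ Kendall's tau. ∎

### B.3. Proof of Theorem 2

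**Proposition 4.** *Let $k\ge2$. If no $k$-twins separate $T_\nu$, then all distributional derivatives of $\nu$ of order $k-2$ vanish on $(0,1)^2$.*

*Step 1 – A family of twins.* Fix integers $a_1,a_2\ge1$ with $a_1+a_2=k$. Let $\phi_1,\phi_2$ be complex Schwartz functions with spectra in $[-W,W]$, where $W\ge1$, and take $\omega>kW$. Define
$$\beta(y)=p(y)e^{i\omega y},\qquad A_z=z\beta+\bar z\bar\beta,\qquad G_j(y)=\int_{-\infty}^y\phi_j(t)e^{-ia_j\omega t}\,dt.$$
The last integrand has total integral zero, so $G_j$ is a Schwartz function. For small $z_1,z_2\in\mathbb C$ and small $\eta>0$, (B2) shows that
$$H_\pm=F_*\otimes F_*+A_{z_1}\otimes F_*+F_*\otimes A_{z_2}\pm\eta\operatorname{Re}(G_1\otimes G_2)$$
are distribution functions with positive densities. Both have margins $F_*+A_{z_j}$.

Expand the products in (B1) for these densities. A term depends on the sign only if it contains an odd number of factors from $G_1'\otimes G_2'$ or its conjugate. On its support, $\sum_it_i$ is within $kW$ of $\omega\{s(a_1,a_2)+v\}$, where $s$ is odd, $v\in\mathbb Z^2$ and $|v|_1\le k-1$. The integer vector in braces is nonzero, since $a_1+a_2=k$. As $\omega>kW$, the two densities are $k$-twins.

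Let $Q_z=(F_*+A_z)^{-1}$. Apply the hypothesis with $\phi_1$ and with $i\phi_1$. This gives, for all small $z_1,z_2$,
$$\int G_1(Q_{z_1}(u_1))\,G_2(Q_{z_2}(u_2))\,d\nu(u_1,u_2)=0. \tag{B7}$$

*Step 2 – Differentiation.* We apply the Wirtinger derivatives $\partial_{z_1}^{a_1}\partial_{z_2}^{a_2}$ to (B7) at zero. We have $\partial_zQ_z=-\{\beta/(p+A_z')\}\circ Q_z$. By (B2), the function in braces and all its derivatives in $(y,z)$ are bounded for small $z$. Every derivative of $G_j(Q_z(u))$ in $z$ is therefore bounded uniformly in $u$, and we may differentiate under the integral.

Drop the index $j$. For $\zeta\in C_c^\infty(0,1)$ with primitive $Z$, integration by parts gives
$$\int_0^1G(Q_z(u))\zeta(u)\,du=-\int G'(y)\,Z(F_*(y)+A_z(y))\,dy.$$
At zero, the derivative $\partial_z^a$ of the right side is $-\int\phi\,p^a\,\zeta^{(a-1)}(F_*)\,dy$. It follows that
$$\partial_z^aG(Q_z(u))\big|_{z=0}=(-1)^a\frac{d^{a-1}}{du^{a-1}}\big[(p^{a-1}\phi)(F_*^{-1}(u))\big]=(-1)^a(L_a\phi)(F_*^{-1}(u)),$$
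where $L_a\phi=(p^{-1}\,d/dy)^{a-1}(p^{a-1}\phi)$. Thus (B7) implies
$$\int(L_{a_1}\phi_1)(F_*^{-1}(u_1))\,(L_{a_2}\phi_2)(F_*^{-1}(u_2))\,d\nu=0. \tag{B8}$$

*Step 3 – General test functions.* The operator $L_a$ is a product of operators $d/dy+jp'/p$, so its coefficients are bounded. Functions with compact spectrum are dense in the Schwartz space, and (B8) does not involve $\omega$. Hence (B8) holds for all Schwartz functions $\phi_1,\phi_2$.

Choose $\phi_j=\zeta_j(F_*)/p^{a_j-1}$ with $\zeta_j\in C_c^\infty(0,1)$. Then
$$\int\zeta_1^{(a_1-1)}(u_1)\,\zeta_2^{(a_2-1)}(u_2)\,d\nu=0.$$
So $\partial_1^{a_1-1}\partial_2^{a_2-1}\nu=0$, which proves the proposition. ∎

A distribution on the open square whose derivatives of order $k-2$ all vanish is a polynomial of degree at most $k-3$. For $k=2$ it is zero.

If $\nu$ has no polynomial density, then for every $k\ge2$ some $k$-twins separate $T_\nu$. Proposition 2 gives the lower bound for all $\kappa<1$, and Section A.2 gives the upper bound.

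If $\nu$ has a polynomial density of degree $q$, Fubini's theorem expresses $T_\nu$ through moments of total degree at most $q+2$. By (A1), it is a rank coefficient of order at most $q+3$. By Proposition 4, some $(q+2)$-twins separate it, so its exponent is at least $(q+2)/(q+3)$. Theorem 1 now identifies both the order and the exponent. ∎

### B.4. Proof of Corollary 1

Kendall's tau has order 2. Spearman's rho is $12\iint C\,du\,dv-3$, so it has order 3 by Theorem 2.

The coefficient $\tau^*$ of Bergsma and Dassios (2014) [3] has a rank kernel with four arguments. Among all copulas it vanishes only at independence (Drton et al. (2020) [7], Chan et al. (2020) [5]). There is also a copula other than independence with the same $\Pi_3$ as independence (Král' and Pikhurko (2013) [14]). Hence $\tau^*$ has order 4.

The coefficient of Hoeffding (1948) [10] is
$$D=\int(C-uv)^2\,dC=\int C^2\,dC-2\int uv\,C\,dC+4\iint uv\,C\,du\,dv+\text{const}.$$
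The first two integrals on the right have rank kernels with three and four arguments. The third has order 5 by Theorem 2. Hence $D$ has order 5.

Up to additive constants, Blomqvist's beta, Spearman's footrule and Gini's gamma are functionals $T_\nu$. The measure $\nu$ is supported on a point, the diagonal, and the two diagonals, respectively. Theorem 2 gives exponent 1. ∎

### B.5. Lower bound in Theorem 3

Let $k=\lfloor1/(1-\kappa)\rfloor$, so that $\kappa<k/(k+1)$. Put
$$G(y)=\frac{p(y)\cos((k+1)y)}{k+2},\qquad H_\pm=F_*\otimes F_*\pm G\otimes p.$$
By (B2), $|G'|\le p$ and $|p'|\le p$. Hence $H_\pm$ are distribution functions with both margins equal to $F_*$.

In the expansion of (B1), a term with an odd number of factors $G'\otimes p'$ vanishes unless the first coordinate of $\sum_it_i$ has modulus at least $(k+1)-k=1$. So the two densities are $k$-twins.

Their copulas differ at $(1/2,1/2)$ by $2p(0)^2/(k+2)$. Proposition 2 with $T(C)=C(1/2,1/2)$ gives
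$$\liminf R_\infty(\mathcal L_\sigma)\ge\frac1{\pi^2e^2(k+2)}\ge\frac{1-\kappa}{3\pi^2e^2}\ge\frac{1-\kappa}{220}.\qquad∎$$

## Appendix C: The functional covariate (2)

Put $t=\log(1/h)$. Bounding the densities of the leading coordinates gives
$$\sup_x\varphi_x(h)\le\prod_{j\le t/c}he^{cj}=\exp\{-t^2/(2c)+O(t)\}.$$

The event that $|Z_j|\le t^2+j$ for all $j$ has probability $1-O(e^{-t^4/2})$. On this event, the part of (2) beyond $J=\lceil(t+3\log t)/c\rceil$ has norm $O(h/t)$.

A grid of mesh $h/\sqrt J$ in the first $J$ coordinates therefore covers the event by balls of radius $h$. The number of balls is at most
$$\prod_{j\le J}O(t^3)\max(1,e^{t-cj})=\exp\{t^2/(2c)+O(t\log t)\}.$$
One of these balls has probability at least half the reciprocal of this number. Hence $\ell(h)\sim t^2/(2c)$, and (S1) and (S2) follow. ∎

## References

[1] Acharya, J., Orlitsky, A., Suresh, A. T. and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inform. Theory* **63**.

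[2] Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* **2**.

[3] Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* **20**.

[4] Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proc. STOC*.

[5] Chan, T. F. N., Král', D., Noel, J. A., Pehova, Y., Sharifzadeh, M. and Volec, J. (2020). Characterization of quasirandom permutations by a pattern sum. *Random Structures Algorithms* **57**.

[6] Derumigny, A. and Fermanian, J.-D. (2019). On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior. *Depend. Model.* **7**.

[7] Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* **48**.

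[8] Gijbels, I., Omelka, M. and Veraverbeke, N. (2012). Multivariate and functional covariates and conditional copulas. *Electron. J. Stat.* **6** 1273–1306.

[9] Gijbels, I., Omelka, M. and Veraverbeke, N. (2015). Estimation of a copula when a covariate affects only marginal distributions. *Scand. J. Statist.* **42** 1109–1126.

[10] Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* **19**.

[11] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

[12] Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**.

[13] Jaming, P. and Kolountzakis, M. N. (2003). Reconstruction of functions from their triple correlations. *New York J. Math.* **9**.

[14] Král', D. and Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities. *Geom. Funct. Anal.* **23**.

[15] Laczkovich, M. and Révész, Sz. (1990). Decompositions into the sum of periodic functions belonging to a given Banach space. *Acta Math. Hungar.* **55**.

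[16] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* **6**.

[17] Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *Proc. SPAA*.

[18] Portier, F. and Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* **166**.

[19] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**.
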